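\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\e{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Short-Step Frank-Wolfe Has Finite Length on Strongly Convex Sets in $\R^n$ without Any Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds and the related Kurdyka-\L{}ojasiewicz (KL) inequality are the standard tools for proving that the iterates of a descent method converge. A convex function need not satisfy the KL inequality or a nontrivial H\"olderian error bound. We prove an inequality that holds along every descent sequence of every convex function on $\R^n$ and can take their place. It implies that the Frank-Wolfe (FW) method with short steps or Armijo steps, applied to any smooth convex function over an $\alpha$-strongly convex set of diameter $D$, travels a total distance of at most $C\sqrt{D/\alpha}$. The constant $C$ depends only on $n$ and the Armijo parameter. We also show that the short-step iterates on a convex body converge for all smooth convex objectives if and only if the body is strictly convex. With exact line search they can fail to converge, even on a strongly convex planar set under quadratic growth. Beyond FW, the same inequality removes the KL assumption from the finite length theorems of Absil, Mahony and Andrews and of Attouch, Bolte and Svaiter, for convex functions on $\R^n$ that have a minimizer.
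\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{eqn:opt}
\min_{\x\in\Omega} f(\x),
\end{align}
where $\Omega\subset\R^n$ is a convex body (a compact convex set with nonempty interior) and $f$ is convex and differentiable on a neighborhood of $\Omega$. We write $f_*$ for the optimal value, $\Omega_*$ for the set of minimizers, and $D$ for the diameter of $\Omega$ in a given norm $\|\cdot\|$. The symbols $|\cdot|$ and $\dist$ denote the Euclidean norm and distance. Our question is whether the FW iterates converge to a point when $\Omega$ is curved and nothing is assumed about the growth of $f$. We begin by recalling the method and the part that error bounds play in its analysis.

The FW method \citep{fw,lp} reduces the objective error of a smooth convex problem at the rate $O(1/t)$. Over a strongly convex set, \citet{gh} obtained $O(1/t^2)$ for strongly convex objectives. \citet{xy} obtained $O(1/t^{1/(1-\theta)})$ under an error bound with exponent $\theta<1$, and \citet{kdp} treated uniformly convex sets. Recent papers give lower bounds and further improvements \citep{halbey,gl,pokutta}. Such rates do not decide whether the iterates converge when there are several minimizers. In fact, \citet{bcp} constructed smooth convex problems over polygons on which the iterates have no limit. To our knowledge, the question has remained open for strongly convex sets.

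\begin{algorithm}[t]
\caption{Frank-Wolfe Method}\label{alg:0}
\begin{algorithmic}
\STATE Input: $\x_0\in\Omega$
\FOR{$t=0,1,\ldots$}
\STATE Choose $\y_t\in\arg\min_{\y\in\Omega}\nabla f(\x_t)^\top\y$ and let $g_t=\nabla f(\x_t)^\top(\x_t-\y_t)$
\STATE If $g_t=0$, stop (all later iterates equal $\x_t$)
\STATE Option I (exact line search): $\eta_t\in\arg\min_{\eta\in[0,1]}f(\x_t+\eta(\y_t-\x_t))$
\STATE Option II (short step): $\eta_t=\min\{1,\ g_t/(L_f\|\y_t-\x_t\|^2)\}$
\STATE $\x_{t+1}=\x_t+\eta_t(\y_t-\x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:0} lists the two step sizes analyzed by \citet{xy}. Option II needs $f$ to be smooth, meaning that $f(\y)\le f(\x)+\nabla f(\x)^\top(\y-\x)+\frac{L_f}{2}\|\y-\x\|^2$ on $\Omega$ for some $L_f>0$. It then ensures $f(\x_t)\to f_*$, as well as
\begin{align}\label{eqn:armijo}
f(\x_t)-f(\x_{t+1})\ge\sigma\eta_tg_t
\end{align}
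with $\sigma=1/2$. Armijo backtracking enforces \eqref{eqn:armijo} for a chosen $\sigma\in(0,1)$. Option I need not satisfy \eqref{eqn:armijo} for any $\sigma>0$.

\begin{definition}[H\"olderian error bound (HEB)]
Problem \eqref{eqn:opt} has a HEB with exponent $\theta\in[0,1]$ and constant $c$ if $\min_{\z\in\Omega_*}\|\x-\z\|\le c(f(\x)-f_*)^\theta$ throughout $\Omega$.
\end{definition}

The analysis of \citet{xy} starts from the consequence $\|\nabla f(\x)\|_*\ge(f(\x)-f_*)^{1-\theta}/c$, which is a KL inequality. For $\theta>0$, concavity of $h\mapsto h^\theta$ then gives
\begin{align}\label{eqn:kl}
\sum_{t}\frac{f(\x_t)-f(\x_{t+1})}{\|\nabla f(\x_t)\|_*}\le\frac c\theta\,(f(\x_0)-f_*)^\theta
\end{align}
along any sequence of non-optimal points with decreasing values. Estimates of this kind underlie the general theorems on finite length, $\sum_t|\x_{t+1}-\x_t|<\infty$, due to \citet{ama} and \citet{abs}; see \citet{bnps} for the convex case. The estimate is lost at $\theta=0$. Allowing other growth functions does not restore it, because some $C^2$ convex functions on the plane satisfy no KL inequality \citep{bdlm}.

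We show that convexity alone gives a substitute for \eqref{eqn:kl}. For every $\varepsilon\in(0,1]$ and every such sequence,
\begin{align}\label{eqn:new}
\sum_{t<T}\frac{f(\x_t)-f(\x_{t+1})}{|\nabla f(\x_t)|}\le\varepsilon\sum_{t<T}|\x_{t+1}-\x_t|+C(n,\varepsilon)\max_{t<T}\dist(\x_t,\Omega_*).
\end{align}
In a finite length proof the left side dominates a fixed multiple of the length, so the $\varepsilon$-term can be absorbed.

The closest earlier results concern \emph{self-contracted} curves, along which the distance to each future point is nonincreasing. Bounded self-contracted curves have finite length in Euclidean space \citep{mp,dddl} and in every finite-dimensional normed space \citep{st}. The Euclidean result survives a small relaxation of the definition \citep{ddd}. This theory applies to gradient and proximal gradient methods in a fixed metric \citep{bd,gbr}. An FW step, however, can be far from parallel to the gradient, and it can increase the distance to a minimizer. Inequality \eqref{eqn:new} places no restriction on the directions of the steps.

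We use two notions of curvature for the feasible set.
\begin{definition}\label{def:sc}
The body $\Omega$ is \emph{strictly convex} if its boundary contains no segment of positive length. It is \emph{$\alpha$-strongly convex}, with $\alpha>0$, if for all $\x,\y\in\Omega$ and $\gamma\in[0,1]$ it contains the $\|\cdot\|$-ball with center $\gamma\x+(1-\gamma)\y$ and radius $\gamma(1-\gamma)\frac\alpha2\|\x-\y\|^2$.
\end{definition}

Section~\ref{sec:length} proves \eqref{eqn:new} and a general finite length theorem. Section~\ref{sec:fw} treats the FW method. Section~\ref{sec:ex} gives counterexamples and applications to other methods.

\section{Finite Length without Error Bound}\label{sec:length}
This section derives \eqref{eqn:new} from a statement about affine functions. Each function $\phi_j$ below should be thought of as a cut that removes the current point and keeps all later ones. We allow the later points to violate the cut slightly, which makes an induction on the dimension possible. The idea of telescoping along finitely many directions comes from the work on self-contracted curves cited above.

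\begin{lemma}\label{lem:1}
For every $n\ge0$ and $\varepsilon\in(0,1]$ there is $\kappa=\kappa_n(\varepsilon)\in(0,1]$ with the following property. Let $\p_0,\ldots,\p_N\in\R^n$, let $\ell_j\ge|\p_{j+1}-\p_j|$, and put $\Lambda(a,b)=\sum_{a\le j<b}\ell_j$ and $\Lambda=\Lambda(0,N)$. Let $\phi_0,\ldots,\phi_{N-1}$ be affine functions whose gradients $\bu_j$ satisfy $|\bu_j|\le1$, and let $M\ge0$. Suppose that for each $j$,
\begin{align*}
\phi_j(\p_j)\ge0,\qquad \phi_j(\p_i)\le M\ \text{ for } i\le j,\qquad \phi_j(\p_k)\le\kappa\Lambda(j,k)\ \text{ for } k>j.
\end{align*}
Then $\sum_{j<N}\phi_j(\p_j)\le\varepsilon\Lambda+M/\kappa$.
\end{lemma}
\begin{proof}
For $n=0$ we have $\phi_j(\p_j)=\phi_j(\p_{j+1})\le\kappa\ell_j$, so $\kappa_0(\varepsilon)=\varepsilon$ works. Let $n\ge1$, assume the lemma in dimension $n-1$, and set
\begin{align*}
\kappa'=\kappa_{n-1}(\varepsilon/3),\qquad \tau=\frac{\varepsilon\kappa'}{3},\qquad \rho=\frac{\tau^2}{8n},\qquad P=\Big(\frac5\rho\Big)^n,\qquad \kappa=\frac{\tau}{24P}.
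\end{align*}
For a nonempty interval of indices $I=[a,b)$, write
\[
B_I=\Lambda(a,b),\qquad M_I=\max\{\phi_j(\p_i): i,j\in I,\ i\le j\}\in[0,M].
\]
Call an interval \emph{flat} if some unit vector $\e$ satisfies $|\bu_j^\top\e|\le\tau$ for all of its indices $j$.

\emph{Step 1: flat intervals.} Let $I=[a,b)$ be flat and nonempty, and let $\Pi$ be the orthogonal projection onto $\e^\perp$. On $\e^\perp$ define $\phi_j'(\z)=\phi_j(\p_j)+(\Pi\bu_j)^\top(\z-\Pi\p_j)$. For $j\in I$ and $a\le k\le b$,
\[
|\phi_j'(\Pi\p_k)-\phi_j(\p_k)|=|\bu_j^\top\e|\,|\e^\top(\p_k-\p_j)|\le\tau|\p_k-\p_j|.
\]
Since $\kappa+\tau\le\kappa'$, the projected points satisfy the hypotheses in dimension $n-1$, with the same $\ell_j$, with $\varepsilon/3$ in place of $\varepsilon$, and with $M_I+\tau B_I$ in place of $M$. Hence
\begin{align}\label{eqn:flat}
\sum_{j\in I}\phi_j(\p_j)\le\frac\varepsilon3B_I+\frac{M_I+\tau B_I}{\kappa'}=\frac{2\varepsilon}3B_I+\frac{M_I}{\kappa'}.
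\end{align}

Now partition $[0,N)$ from left to right into blocks, closing a block as soon as it is no longer flat. All blocks are non-flat, except possibly the last. Deleting the final index of a block $I$ leaves a flat or empty interval, and the deleted term is at most $M_I$. Thus \eqref{eqn:flat} gives
\begin{align}\label{eqn:blocks}
\sum_{j<N}\phi_j(\p_j)\le\frac{2\varepsilon}{3}\Lambda+\frac2{\kappa'}\sum_{\text{blocks }I}M_I.
\end{align}

\emph{Step 2: one direction for each non-flat block.} Let $I$ be a non-flat block. Its gradients span $\R^n$. Choose $n$ of them, $\w_1,\ldots,\w_n$, whose determinant has the largest absolute value. By Cramer's rule, every gradient in the block is a combination of these with coefficients in $[-1,1]$. Since $I$ is not flat,
\begin{align}\label{eqn:span}
\tau|\y|\le\max_{m\in I}|\bu_m^\top\y|\le\sum_{l=1}^n|\w_l^\top\y|\qquad\text{for all }\y\in\R^n.
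\end{align}
Pick $i\le j$ in $I$ with $\phi_j(\p_i)=M_I$, and define
\[
\z_I=\p_i,\qquad \bv_I=\bu_j+\frac{\tau}{8n}\sum_{l=1}^n\w_l .
\]
Let $\z$ be any point, let $s\ge0$ satisfy $\phi_m(\z)\le s$ for all $m\in I$, and put $\y=\z_I-\z$. Then $\bu_j^\top\y\ge M_I-s$. For every $m\in I$ we have $\phi_m(\z_I)\ge\phi_m(\p_m)-|\z_I-\p_m|\ge-B_I$, and so $\bu_m^\top\y\ge-(B_I+s)$. In particular $|\w_l^\top\y|\le\w_l^\top\y+2(B_I+s)$. Together with \eqref{eqn:span}, this yields
\[
\bv_I^\top\y\ge M_I-s+\frac\tau{8n}\big(\tau|\y|-2n(B_I+s)\big)\ge M_I-\frac\tau4B_I-2s+\rho|\y|.
\]
The last term lets us round $\bv_I$. The ball of radius $2$ contains $\bv_I$, and it has a $\rho$-net of at most $(1+4/\rho)^n\le P$ points. Fix such a net, and assign to $I$ a net point $\bv$ with $|\bv-\bv_I|\le\rho$. Then, for all $\z$ and $s$ as above,
\begin{align}\label{eqn:round}
M_I-\frac\tau4B_I\le\bv^\top(\z_I-\z)+2s.
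\end{align}

\emph{Step 3: summing around a cycle.} Let $I_1,\ldots,I_r$ be the blocks assigned to one net point $\bv$, in increasing order, with first indices $a_1,\ldots,a_r$. For $l<r$, apply \eqref{eqn:round} to $I_l$ with
\[
\z=\z_{I_{l+1}},\qquad s=\kappa\big(\Lambda(a_l,a_{l+1})+B_{I_{l+1}}\big).
\]
For $I_r$, apply it with $\z=\z_{I_1}$ and $s=M+\kappa\Lambda$. The hypotheses on the functions $\phi_m$ justify these choices. When the $r$ inequalities are added, the inner products cancel, and the values of $s$ total at most $M+3\kappa\Lambda$. We sum over the net and add $M$ for a possible last flat block, obtaining
\[
\sum_{\text{blocks }I}M_I\le\frac\tau4\Lambda+P(2M+6\kappa\Lambda)+M\le\frac\tau2\Lambda+3PM.
\]
Substitution in \eqref{eqn:blocks} gives the bound $\varepsilon\Lambda+6PM/\kappa'$, and $6P/\kappa'\le1/\kappa$.
\end{proof}

The next lemma is the form that we apply.
\begin{lemma}\label{lem:2}
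Let $K_0\supseteq\cdots\supseteq K_N$ be closed convex subsets of $\R^n$, and let $\p_j\in K_j$. For every $\varepsilon\in(0,1]$,
\[
\sum_{j<N}\dist(\p_j,K_{j+1})\le\varepsilon\sum_{j<N}|\p_{j+1}-\p_j|+\frac1{\kappa_n(\varepsilon)}\max_{i<N}\dist(\p_i,K_N).
\]
\end{lemma}
\begin{proof}
If $\p_j\in K_{j+1}$, take $\phi_j=0$. Otherwise let $\q_j$ be the projection of $\p_j$ onto $K_{j+1}$, and take $\phi_j(\z)=(\p_j-\q_j)^\top(\z-\q_j)/|\p_j-\q_j|$. In both cases $\phi_j(\p_j)=\dist(\p_j,K_{j+1})$ and $\phi_j\le0$ on $K_{j+1}$. The set $K_{j+1}$ contains all later points. It also contains $K_N$, so $\phi_j(\p_i)\le\dist(\p_i,K_N)$. Apply Lemma~\ref{lem:1} with $\ell_j=|\p_{j+1}-\p_j|$.
\end{proof}

To pass from sets to functions, let $F$ be convex, let $\w\in\partial F(\x)$, and let $F(\x')\le F(\x)$. Any $\z$ with $F(\z)\le F(\x')$ satisfies $F(\x)-F(\x')\le\w^\top(\x-\z)$. Therefore
\begin{align}\label{eqn:cut}
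F(\x)-F(\x')\le|\w|\,\dist\big(\x,\{F\le F(\x')\}\big).
\end{align}
Inequality \eqref{eqn:new} now follows from Lemma~\ref{lem:2} with $K_t=\{\z\in\Omega:f(\z)\le f(\x_t)\}\supseteq\Omega_*$.

The third lemma bounds the length of a sequence of approximate projections onto nested sets. The approximation factor may be arbitrarily large, and the sequence is not assumed to be bounded.
\begin{lemma}\label{lem:3}
For every $n\ge1$ and $\beta\in(0,1]$ there is a constant $\Gamma(n,\beta)$ with the following property. Let $K_0\supseteq K_1\supseteq\cdots$ be closed convex subsets of $\R^n$ with a common point $\q$. If $\p_j\in K_j$ and $\beta|\p_{j+1}-\p_j|\le\dist(\p_j,K_{j+1})$ for all $j$, then
\[
\sum_{j\ge0}|\p_{j+1}-\p_j|\le\Gamma(n,\beta)\,|\p_0-\q|.
\]
\end{lemma}
\begin{proof}
Translate so that $\q=0$, and let $\Lambda(a,b)=\sum_{a\le j<b}|\p_{j+1}-\p_j|$. Put $\gamma=\frac\beta2\kappa_n(\beta/2)$. Lemma~\ref{lem:2} with $\varepsilon=\beta/2$ gives
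\begin{align}\label{eqn:deep}
\gamma\Lambda(a,b)\le\max_{a\le i<b}\dist(\p_i,K_b)\qquad\text{for all }a<b.
\end{align}
The total length is thus at most $\sup_i|\p_i|/\gamma$, and it remains to bound this supremum. Since $0\in K_{j+1}$, we have $|\p_{j+1}|\le(2/\beta)|\p_j|$. In particular we may assume $\p_0\ne0$.

Set $a_0=0$. Given $a_m$, write $r_m=|\p_{a_m}|$, and let $a_{m+1}$ be the first later index at which the norm is at least $3r_m$, if there is one. Then $3r_m\le r_{m+1}\le6r_m/\beta$. Whenever $a_{m+1}$ exists, let $b_m\le a_{m+1}$ be the first index with $\Lambda(a_m,b_m)\ge r_m/2$. By \eqref{eqn:deep}, some point $\z_m=\p_i$ with $a_m\le i<b_m$ satisfies
\[
\dist(\z_m,K_{b_m})\ge\gamma r_m/2,\qquad r_m/2\le|\z_m|\le3r_m/2.
\]
For $m'>m$ we have $\z_{m'}\in K_{b_m}$ and $|\z_{m'}|\ge|\z_m|$. As $K_{b_m}$ is convex and contains $0$, it contains $|\z_m|\z_{m'}/|\z_{m'}|$. It follows that
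\[
\left|\frac{\z_m}{|\z_m|}-\frac{\z_{m'}}{|\z_{m'}|}\right|\ge\frac\gamma3 .
\]
There are at most $S=(1+6/\gamma)^n$ unit vectors with this separation. So the construction stops at some $m\le S$, and $\sup_i|\p_i|\le3(6/\beta)^S|\p_0|$.
\end{proof}

We can now prove the general convergence theorem.
\begin{thm}\label{thm:1}
Let $F:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with a nonempty set of minimizers $X_*$. Let $(\x_t)$ be a sequence in its domain.
\begin{enumerate}
\item[(a)] Let $\beta\in(0,1]$. Suppose that for every $t$ there is $\w_t\in\partial F(\x_t)$ with
\[
F(\x_t)-F(\x_{t+1})\ge\beta|\w_t|\,|\x_{t+1}-\x_t|,
\]
and that $\x_{t+1}=\x_t$ if $\w_t=0$. Then $\sum_{k\ge t}|\x_{k+1}-\x_k|\le\Gamma(n,\beta)\dist(\x_t,X_*)$ for every $t$.
\item[(b)] Let $\mu,\nu>0$. Suppose that for every $t$ there is $\w_{t+1}\in\partial F(\x_{t+1})$ with
\[
F(\x_t)-F(\x_{t+1})\ge\mu|\x_{t+1}-\x_t|^2,\qquad|\w_{t+1}|\le\nu|\x_{t+1}-\x_t|.
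\]
Then $(\x_t)$ has finite length and converges to a point of $X_*$.
\end{enumerate}
\end{thm}
{\bf Remark. }Part (a) uses the descent condition of \citet{ama}, who assume that $F$ is analytic. Part (b) uses the sufficient decrease and relative error conditions of \citet{abs}, who assume the KL property. Their theorems allow nonconvex $F$. Theorem~\ref{thm:1} shows that for convex $F$ these assumptions can be dropped.
\begin{proof}
Let $K_t=\{F\le F(\x_t)\}$ and $\delta_t=|\x_{t+1}-\x_t|$. In case (a), \eqref{eqn:cut} gives $\beta\delta_t\le\dist(\x_t,K_{t+1})$. Apply Lemma~\ref{lem:3} from time $t$ onward, with $\q$ the minimizer nearest to $\x_t$.

In case (b), if some $\delta_t=0$, then $\x_{t+1}\in X_*$ and the sequence is constant from there on. So assume that all $\delta_t$ are positive. Call $t\ge1$ \emph{good} if $\delta_t\ge\delta_{t-1}/2$. Step lengths more than halve at all other indices, so
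\[
\sum_{t\ge0}\delta_t\le2\delta_0+2\sum_{t\text{ good}}\delta_t .
\]
This is finite if there are finitely many good indices. Otherwise, let $t<t'$ be consecutive good indices. Then $|\x_{t'}-\x_t|\le2\delta_t$, and \eqref{eqn:cut} gives
\[
|\x_{t'}-\x_t|\ge\dist(\x_t,K_{t'})\ge\frac{\mu\delta_t^2}{\nu\delta_{t-1}}\ge\frac{\mu}{2\nu}\delta_t\ge\frac\mu{4\nu}|\x_{t'}-\x_t|.
\]
By Lemma~\ref{lem:3}, the subsequence of good iterates has finite length. The same display then shows that $\sum_{t\text{ good}}\delta_t<\infty$. Hence $(\x_t)$ has finite length and converges. Finally, for $\x_*\in X_*$ we have $F(\x_t)-F(\x_*)\le|\w_t|\,|\x_t-\x_*|\to0$. By lower semicontinuity the limit is a minimizer.
\end{proof}

\section{Convergence of the FW Iterates}\label{sec:fw}
We return to problem \eqref{eqn:opt}. Near the boundary of $\Omega$, the FW direction can be almost orthogonal to the gradient, so Theorem~\ref{thm:1} does not apply with a constant independent of $f$. Instead we confine the iterates to caps of decreasing volume, as in a cutting plane method, and rescale each cap. Within a cap the length is controlled only on average over the steps, which is enough for Lemma~\ref{lem:2}.

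\begin{thm}\label{thm:2}
Let $\Omega\subset\R^n$ be $\alpha$-strongly convex with diameter $D$, both with respect to an arbitrary norm $\|\cdot\|$. Let $f$ be convex and differentiable. If the FW method uses steps $\eta_t\in[0,1]$ that satisfy \eqref{eqn:armijo} with $\sigma\in(0,1)$, then
\[
\sum_{t\ge0}\|\x_{t+1}-\x_t\|\le C(n,\sigma)\sqrt{D/\alpha}.
\]
In particular, for every smooth convex $f$, the iterates of Option II converge to a minimizer along a path of length at most $C(n,1/2)\sqrt{D/\alpha}$.
\end{thm}
{\bf Remark. }The bound is independent of $f$, $L_f$ and $\x_0$. The constants $C(n,\sigma)$ and $\Gamma(n,\beta)$ given by our proofs grow very quickly with $n$. We make no claim about infinite dimension, or about the open-loop steps $2/(t+2)$, which need not satisfy \eqref{eqn:armijo}.
\begin{proof}
Only the steps taken before the method stops contribute to the length. At these steps $g_t>0$, and hence $\nabla f(\x_t)\ne0$. We divide them into phases $k=0,1,\ldots$. Phase $k$ has a starting time $t_k$ and an affine function $\psi_k$ such that
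\begin{align}\label{eqn:phase}
\psi_k\ge0\text{ on }\Omega,\qquad\psi_k(\x_t)\le1\text{ for }t\ge t_k,\qquad\vol W_k\le2^{-k}\vol\Omega,
\end{align}
where $W_k=\{\z\in\Omega:\psi_k(\z)\le2\}$. We start with $t_0=0$ and $\psi_0=0$.

Fix a phase. The set $W_k$ contains a neighborhood of $\x_{t_k}$ in $\Omega$, so it is a convex body. By John's theorem \citep{john}, there are affine coordinates in which it contains a Euclidean ball of radius $1$ and lies in one of radius $n$. In Steps 1 and 2, gradients, distances and volumes refer to these coordinates. The change does not affect $g_t$, $\eta_t$, condition \eqref{eqn:armijo} or ratios of volumes. For $t\ge t_k$ and $\z\in\Omega$, both $\x_t$ and $\x_t+(\z-\x_t)/(1+\psi_k(\z))$ lie in $W_k$. Therefore
\begin{align}\label{eqn:far}
|\z-\x_t|\le2n(1+\psi_k(\z)).
\end{align}
Let $V_n$ be the volume of the Euclidean unit ball, and put $\omega=V_n/(8(20n)^{n-1})\le1$. The last step of the phase is the first $t\ge t_k$ with $g_t<\omega|\nabla f(\x_t)|$. If there is no such step, the phase contains all remaining steps.

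\emph{Step 1: starting the next phase.} Suppose that the phase ends with step $t$. Define
\[
\chi(\z)=\nabla f(\x_t)^\top(\z-\y_t)/g_t .
\]
The choice of $\y_t$ gives $\chi\ge0$ on $\Omega$. For $t'\ge t$ we have $f(\x_{t'})\le f(\x_t)$, so convexity gives $\chi(\x_{t'})\le\chi(\x_t)=1$. Set $t_{k+1}=t+1$ and $\psi_{k+1}=(\psi_k+\chi)/2$. On $W_{k+1}$ we have $\psi_k\le4$ and $0\le\chi\le4$. By \eqref{eqn:far}, $W_{k+1}$ lies in a ball of radius $10n$. It also lies in a slab of width at most $4\omega$. Hence
\[
\vol W_{k+1}\le4\omega(20n)^{n-1}=V_n/2\le\tfrac12\vol W_k ,
\]
and \eqref{eqn:phase} holds for $k+1$.

\emph{Step 2: the length of one phase.} Consider steps $t_k\le t<T$ that all satisfy $g_t\ge\omega|\nabla f(\x_t)|$. Let $H$ be the sum of their step sizes and $\Lambda$ their total Euclidean length. Since $\psi_k$ is affine,
\[
\sum_{t_k\le t<T}\eta_t\psi_k(\y_t)=\psi_k(\x_T)-\psi_k(\x_{t_k})+\sum_{t_k\le t<T}\eta_t\psi_k(\x_t)\le1+H.
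\]
With \eqref{eqn:far}, this gives $\Lambda\le2n(1+2H)$.

Let $K_t=\{\z\in\Omega:f(\z)\le f(\x_t)\}$. By \eqref{eqn:armijo} and \eqref{eqn:cut}, $\dist(\x_t,K_{t+1})\ge\sigma\omega\eta_t$. Also $\dist(\x_t,K_T)\le|\x_t-\x_T|\le2n$. Lemma~\ref{lem:2} with $\varepsilon=\sigma\omega/(8n)$ yields
\[
\sigma\omega H\le\frac{\sigma\omega}4(1+2H)+\frac{2n}{\kappa_n(\varepsilon)},\qquad\text{that is,}\qquad H\le\frac12+\frac{4n}{\sigma\omega\kappa_n(\varepsilon)}.
\]
The last step of the phase, if there is one, has length at most $2n$. Thus the whole phase has Euclidean length at most a constant $C_1=C_1(n,\sigma)$.

\emph{Step 3: summing over phases.} Let $D_k$ be the diameter of $W_k$ in the norm $\|\cdot\|$. In the coordinates of phase $k$, the set $W_k$ contains a Euclidean unit ball, so $\|\bv\|\le\frac12D_k|\bv|$ for all $\bv$. The $\|\cdot\|$-length of the phase is therefore at most $C_1D_k/2$.

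Take two points of $W_k$ at distance $D_k$. By Definition~\ref{def:sc}, the $\|\cdot\|$-ball of radius $\alpha D_k^2/8$ about their midpoint lies in $\Omega$. On at least half of this ball, $\psi_k$ is at most its value at the center, so that half lies in $W_k$. As $\Omega$ lies in a $\|\cdot\|$-ball of radius $D$, \eqref{eqn:phase} gives
\[
\frac12\Big(\frac{\alpha D_k^2}{8}\Big)^n\le2^{-k}D^n,\qquad\text{and so}\qquad D_k\le4\cdot2^{-k/(2n)}\sqrt{D/\alpha}.
\]
Summing over $k$ proves the bound with $C(n,\sigma)=2C_1/(1-2^{-1/(2n)})$. For Option II the limit is a minimizer because $f(\x_t)\to f_*$.
\end{proof}

Our last theorem identifies all bodies on which Option II always converges, and gives the speed of convergence.
\begin{thm}\label{thm:3}
Let $\Omega\subset\R^n$ be a convex body. The iterates of Option II converge for every smooth convex $f$, every valid $L_f$ and every $\x_0\in\Omega$ if and only if $\Omega$ is strictly convex. In that case the limit $\x_\infty$ lies in $\Omega_*$, and
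\begin{align}\label{eqn:rate}
|\x_t-\x_\infty|\le C\,\dist(\x_t,\Omega_*)\qquad\text{for all }t\ge0,
\end{align}
where $C$ depends only on the sets $\Omega$ and $\Omega_*$.
\end{thm}
{\bf Remark. }By \eqref{eqn:rate}, any error bound $\dist(\x,\Omega_*)\le\varphi(f(\x)-f_*)$ gives $|\x_t-\x_\infty|\le C\varphi(f(\x_t)-f_*)$, with no condition on $\varphi$. For instance, on a strongly convex set under a HEB with $\theta\in(0,1)$, the rate of \citet{xy} becomes $|\x_t-\x_\infty|=O(1/t^{\theta/(1-\theta)})$.
\begin{proof}
Let $\Omega$ be strictly convex. Since $f(\x_t)\to f_*$, compactness gives $\dist(\x_t,\Omega_*)\to0$. This settles the case of a unique minimizer, with $C=1$. Otherwise the midpoint $\z$ of two distinct minimizers is a minimizer in the interior of $\Omega$. If $\Omega$ contains the Euclidean ball of radius $r>0$ about $\z$, then
\[
g_t\ge\nabla f(\x_t)^\top(\x_t-\z)+r|\nabla f(\x_t)|\ge r|\nabla f(\x_t)|.
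\]
Let $D_2$ be the Euclidean diameter of $\Omega$. From \eqref{eqn:armijo} we get
\[
f(\x_t)-f(\x_{t+1})\ge\frac r{2D_2}|\nabla f(\x_t)|\,|\x_{t+1}-\x_t|.
\]
Apply Theorem~\ref{thm:1}(a) with $\w_t=\nabla f(\x_t)$ to the function equal to $f$ on $\Omega$ and to $+\infty$ elsewhere. This proves convergence, and gives \eqref{eqn:rate} with $C=\Gamma(n,r/(2D_2))$. The converse is Lemma~\ref{lem:4} below.
\end{proof}

\section{Examples}\label{sec:ex}
We close with two counterexamples and two applications of Theorem~\ref{thm:1}. The first counterexample shows that the oscillation found by \citet{bcp} on particular polygons occurs on every body that is not strictly convex.

\begin{lemma}\label{lem:4}
If the convex body $\Omega$ is not strictly convex, there is a convex $C^2$ function $f$ on a neighborhood of $\Omega$ with the following property. For each valid $L_f$ there is $\x_0\in\Omega$ from which the iterates of Option II do not converge, however the points $\y_t$ are chosen among the linear minimizers.
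\end{lemma}
\begin{proof}
Take a supporting hyperplane at the midpoint of a boundary segment. This gives a nonconstant affine function $s\ge0$ on $\Omega$ such that $\Phi=\Omega\cap\{s=0\}$ has more than one point. Choose an affine function $r$ with $r(\Phi)=[-1,1]$, and choose $R$ with $|r|<R$ on $\Omega$. For a large constant $A$, let $f(\x)=G(s(\x),r(\x))$, where
\[
G(s,r)=s^3\big(A+(r-\xi(s))^2\big),\qquad\xi(s)=\tfrac12\sin(\log s)\qquad\text{for }s>0,
\]
and $G=0$ for $s\le0$. For $s>0$ and $|r|<R$, with implied constants depending only on $R$,
\begin{gather*}
G_s=s^2(3A+O(1)),\qquad G_r=2s^3(r-\xi(s)),\\
G_{ss}=s(6A+O(1)),\qquad G_{sr}=O(s^2),\qquad G_{rr}=2s^3.
\end{gather*}
So $G$ is $C^2$ on the strip $|r|<R$, and it is convex there when $A$ is large. Moreover $f_*=0$ and $\Omega_*=\Phi$.

Write $s_t=s(\x_t)$ and $r_t=r(\x_t)$, and suppose $s_t>0$. Then $\y_t$ minimizes $s+\lambda_tr$ over $\Omega$, where $\lambda_t=G_r/G_s$ is evaluated at $(s_t,r_t)$. The number $\lambda_t$ has the sign of $r_t-\xi(s_t)$, and $|\lambda_t|\le s_t/(2R)$ when $A$ is large. Comparison with the points of $\Phi$ gives $s(\y_t)+\lambda_tr(\y_t)\le-|\lambda_t|$. Consequently
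\begin{align}\label{eqn:side}
s(\y_t)\le s_t/2,\qquad r(\y_t)\le-1\ \text{ if }r_t>\xi(s_t),\qquad r(\y_t)\ge1\ \text{ if }r_t<\xi(s_t).
\end{align}
Now fix $A$ and $L_f$. We have $g_t\le2s_tG_s=O(s_t^3)$ and $\|\y_t-\x_t\|\ge s_t/(2\|\nabla s\|_*)$, so $\eta_t=O(s_t)$. Choose $\x_0$ with $s_0>0$ small enough. By induction, for all $t$,
\[
\eta_t\le\tfrac14,\qquad0<(1-\eta_t)s_t\le s_{t+1}\le s_t,\qquad0\le\log s_t-\log s_{t+1}\le2\eta_t\le\tfrac12.
\]
Since $f(\x_t)\to0$, we also have $\log s_t\to-\infty$.

Suppose that $r_t$ converges to a nonnegative limit. Then $r_t>-1/4$ for large $t$. The sequence $\log s_t$ crosses infinitely many intervals of length $2\pi/3$ on which the sine is at most $-1/2$. The consecutive steps that start in one such interval lower $\log s_t$ by at least $2\pi/3-1/2>1$, so their step sizes sum to at least $1/2$. For large $t$, \eqref{eqn:side} shows that each of these steps has $r_{t+1}-r_t\le-\frac34\eta_t$. Thus $r_t$ falls by at least $3/8$ during each late crossing, a contradiction. A negative limit is excluded in the same way, using the intervals on which the sine is at least $1/2$.
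\end{proof}

The second counterexample shows that Theorems~\ref{thm:2} and~\ref{thm:3} do not extend to Option I, even under the assumptions of \citet{xy} with $\theta=1/2$. The iterates circle a square of minimizers, an idea that \citet{bp} used for gradient descent with exact line search. Let $J(x_1,x_2)=(x_2,-x_1)$ and $Q=[-1,1]^2$, and consider
\begin{align}\label{ex:1}
f(\x)=\tfrac12\dist(\x,Q)^2,\qquad\Omega=\bigcap_{i=0}^3\big\{\x\in\R^2:|\x-J^i(2,6)|^2\le65\big\}.
\end{align}
As an intersection of discs, $\Omega$ is strongly convex, and it contains $Q$. The function $f$ is convex and smooth with $L_f=1$ in the Euclidean norm. The HEB holds with $\theta=1/2$ and $c=\sqrt2$.

\begin{lemma}\label{lem:5}
Run Option I on problem \eqref{ex:1} from $\x_0=(1.01,1.08)\in\Omega$. Every linear minimization and every line search has a unique solution, and the four corners of $Q$ are all cluster points of the iterates.
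\end{lemma}
\begin{proof}
Let $\x=(1+b,1+a)\in\Omega$ with $0<8b\le a$, so that $\nabla f(\x)=(b,a)$. The point $\y=(1,-2)$ belongs to $\Omega$. It lies on the circles centered at $(2,6)$ and $(-6,2)$, whose outer normals there are $(-1,-8)$ and $(7,-4)$. Since
\[
-(b,a)=\frac{7a+4b}{60}\,(-1,-8)+\frac{a-8b}{60}\,(7,-4),
\]
the point $\y$ solves the linear minimization. It is the only solution because $\Omega$ is strictly convex.

Put $\Delta=b^2+(3+a)^2$, $a'=b(3+a)/\Delta$ and $b'=b^2/\Delta$. The point
\[
\x'=\y+\frac{3+a}{\Delta}(\x-\y)=(1+a',-1-b')=J(1+b',1+a')
\]
lies on the segment from $\x$ to $\y$. Its gradient $(a',-b')$ is orthogonal to $\x-\y=(b,3+a)$, and $f$ is strictly convex near $\x'$. So $\x'$ is the unique outcome of the line search. Moreover $0<b'/a'=b/(3+a)\le1/8$ and $a'\le b/3\le a/24$.

Both $f$ and $\Omega$ are invariant under $J$. Induction therefore gives $\x_t=J^t(1+b_t,1+a_t)$ with $0<8b_t\le a_t\to0$.
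\end{proof}

For the applications, let $F=f+h$ have a minimizer on $\R^n$. Here $f$ is convex with an $L$-Lipschitz gradient in the Euclidean norm, and $h$ is proper, lower semicontinuous and convex. The starting point lies in the domain of $h$.

\emph{Proximal gradient with changing metrics.} Let the symmetric matrices $H_t$ be arbitrary subject to $m_1I\preceq H_t\preceq m_2I$ with $m_1>L/2$, and let
\[
\x_{t+1}=\arg\min_\x\Big\{h(\x)+\nabla f(\x_t)^\top\x+\tfrac12(\x-\x_t)^\top H_t(\x-\x_t)\Big\}.
\]
The optimality condition is $-\nabla f(\x_t)-H_t(\x_{t+1}-\x_t)\in\partial h(\x_{t+1})$. It gives the hypotheses of Theorem~\ref{thm:1}(b) with $\mu=m_1-L/2$ and $\nu=L+m_2$. Hence the iterates converge to a minimizer with finite length. Earlier proofs restrict how $H_t$ varies with $t$ \citep{cv} or assume the KL property \citep{cpr}.

\emph{Cyclic block proximal gradient.} Let $h$ be separable over $m$ blocks of coordinates. Obtain $\x_{t+1}$ from $\x_t$ by one proximal gradient step of size $1/L$ in each block in turn. Adding the decreases over the blocks gives $\mu=L/2$, and collecting their optimality conditions gives $\nu=(1+\sqrt m)L$. Theorem~\ref{thm:1}(b) again yields finite length and convergence to a minimizer. For convex $F$, this is the conclusion of \citet{bst} without their KL assumption.

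\end{document}
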